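# A Short Convergence Proof of ADMM for Constrained Nonconvex Consensus Problems Using Quadratic Upper Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu, Chu, Geng and Nian justify their distributed wind farm controller by a theorem stating that the alternating direction method of multipliers (ADMM) converges to the stationary set of a nonconvex consensus problem. This paper gives a short proof based on one observation: successive quadratic upper models of the smooth cost differ by an affine function, so they can be compared by evaluating at two points. The proof assumes local costs with $L$-Lipschitz gradients, a convex regularizer, a compact convex constraint set, a penalty $\rho\ge L$, and local subproblems that are strongly convex with modulus greater than $\rho/2$. This covers every parameter choice of the original theorem except one boundary case, in which a counterexample shows the statement to be false. A second example shows that compactness, which the original proof also uses, cannot simply be dropped.**

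***Index Terms*—ADMM, consensus optimization, nonconvex optimization, convergence analysis, wind farms.**

## I. Introduction

Wakes couple the power of each turbine in a wind farm to the actions of its upstream neighbors. Xu, Chu, Geng and Nian [1] write the resulting power maximization as a constrained general form consensus problem and solve it by ADMM [2]. Their main result, [1, Theorem 1], states that the iterates approach the set of stationary solutions although the problem is nonconvex. Existing proofs of such results fall into two groups: direct proofs and envelope-based proofs.

Direct proofs balance the primal updates against the dual update. Hong, Luo and Razaviyayn [3, Lemmas 2.1–2.3] bound the dual increment by the primal increment, split the change of the augmented Lagrangian into three terms, and then bound the Lagrangian from below. Related arguments appear in [4]–[6], and [1] adapts [3] to the general form problem. This is the simplest earlier proof that we know. However, it needs the strict inequality $\rho\gamma_i>2L^2$, where $\gamma_i$ is the strong convexity modulus of the $i$th subproblem. The theorem in [1] allows equality, and then the coefficient in [1, (51)] vanishes and [1, (52)] does not follow.

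Envelope-based proofs pass to Douglas–Rachford splitting and use its envelope [7] or a related merit function [8]. Themelis and Patrinos [9] obtain a tight parameter range in this way, which for unrelaxed ADMM reads $\rho>L$ and $\gamma_i>\rho/2$. Their theory also permits relaxation and a nonconvex nonsmooth term. It uses an equivalence between the two algorithms, a refined lower bound for smooth functions, and a case analysis. It does not include the value $\rho=L$ allowed in [1].

In this paper, ADMM is treated as a method that alternately minimizes a quadratic upper model of the cost and replaces that model by another. The contributions are as follows. (a) A single lemma, proved by evaluating an affine function at two points, shows that the new model is no higher than the old one at the new iterate when $\rho\ge L$ and $\gamma_i>\rho/2$. (b) For Lipschitz gradients, a convex regularizer and a compact convex constraint set, this proves the theorem of [1], including its equality cases, unless $\rho=2L$ and $\min_i\gamma_i=L$. (c) Examples show that the theorem is false in that remaining case, and that it can fail for an unbounded constraint set.

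Several ingredients come from earlier work. Using the augmented Lagrangian as a potential, and identifying the multiplier with a gradient, follow [3], [4]. The upper model interpretation and the threshold $\rho/2$ are from [9]. The two evaluation points adapt the gradient step in the textbook proof of cocoercivity [10, Theorem 2.1.5]. Our contribution is the short argument that joins them.

Section II recalls the problem and the algorithm. Section III states the theorem and compares the proofs. Section IV gives the counterexamples, and Section V concludes. The complete proof is in Appendix A.

## II. Consensus Problem and ADMM

This section fixes the notation, following [1].

### A. Problem Formulation

Let $u\in\mathbb R^n$ be the global variable. For $i=1,\dots,n$, let $\tilde u_i\in\mathbb R^{n_i}$ be a fixed selection of its components, and let $x_i\in\mathbb R^{n_i}$ be a local copy of $\tilde u_i$. Write $x=(x_1,\dots,x_n)$, $\tilde u=(\tilde u_1,\dots,\tilde u_n)$ and $f(x)=\sum_i f_i(x_i)$. The problem is

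$$
\text{minimize}\quad f(x)+h(u)\qquad\text{subject to}\quad x=\tilde u,\quad u\in\mathcal U. \tag{1}
$$

Here each $f_i$ is differentiable, $h:\mathbb R^n\to\mathbb R$ is convex and hence continuous, and $\mathcal U$ is nonempty, closed and convex. We use only that the map $u\mapsto\tilde u$ is linear.

The stationary set $Z^*$ consists of the triples $(x^*,u^*,\lambda^*)$ satisfying

$$
u^*\in\operatorname*{argmin}_{u\in\mathcal U}\big\{h(u)+\langle\lambda^*,x^*-\tilde u\rangle\big\},\qquad \nabla f(x^*)+\lambda^*=0,\qquad x^*=\tilde u^*. \tag{2}
$$

In the wind farm application, $u$ collects the axial induction factors, $\mathcal U$ is a compact box, and $h=0$. The function $-f_i$ is the power of turbine $i$, so the total power is $P(u)=-f(\tilde u)$.

### B. ADMM Iteration

For a penalty $\rho>0$, the augmented Lagrangian is

$$
\mathcal L_\rho(x,u,\lambda)=f(x)+h(u)+\langle\lambda,x-\tilde u\rangle+\frac\rho2\|x-\tilde u\|^2 .
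$$

Starting from arbitrary $x^0$ and $\lambda^0$, ADMM computes

$$
u^{k+1}\in\operatorname*{argmin}_{u\in\mathcal U}\mathcal L_\rho(x^k,u,\lambda^k), \tag{3}
$$

$$
x^{k+1}=\operatorname*{argmin}_{x}\mathcal L_\rho(x,u^{k+1},\lambda^k), \tag{4}
$$

$$
\lambda^{k+1}=\lambda^k+\rho\,(x^{k+1}-\tilde u^{k+1}). \tag{5}
$$

Steps (4) and (5) separate over $i$ and are the local updates of [1].

*Remark 1:* Step (3) has a solution if $\mathcal U$ is compact, or if every component of $u$ occurs in $\tilde u$. Any solution may be chosen. Step (4) is strongly convex under the conditions below.

## III. Convergence Analysis

This section states the result and then compares its proof with the earlier ones.

### A. Main Result

The following are the assumptions of [1].

*Assumption 1:* Every $\nabla f_i$ is Lipschitz continuous on $\mathbb R^{n_i}$ with constant $L>0$.

*Assumption 2:* Every $f_i+\frac\rho2\|\cdot\|^2$ is strongly convex with a modulus $\gamma_i$ such that $\rho\gamma_i\ge2L^2$. Moreover, $\rho\ge L$.

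*Assumption 3:* There is $f^*\in\mathbb R$ with $f(\tilde u)+h(u)\ge f^*$ for all $u\in\mathcal U$.

In [1], strong convexity is imposed on the objective of the $i$th subproblem in (4). That objective differs from $f_i+\frac\rho2\|\cdot\|^2$ by an affine function, so the two formulations agree.

*Theorem 1:* Let Assumptions 1–3 hold, and exclude the case

$$
\rho=2L\quad\text{and}\quad\min_i\gamma_i=L. \tag{6}
$$

Then every limit point of a sequence generated by (3)–(5) belongs to $Z^*$. If $\mathcal U$ is compact, or more generally if $\{u^k\}$ is bounded, then

$$
\lim_{k\to\infty}\operatorname{dist}\big((x^k,u^k,\lambda^k),Z^*\big)=0. \tag{7}
$$

Both conclusions remain true if Assumption 2 and the exclusion of (6) are replaced by the weaker condition

$$
\rho\ge L,\qquad f+\tfrac\rho2\|\cdot\|^2\ \text{ is strongly convex with a modulus }\gamma>\rho/2 . \tag{8}
$$

*Proof:* See Appendix A. ■

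*Remark 2:* Theorem 1 differs from the printed statement in [1] by two qualifications. The first is compactness, which [1] invokes in its proof and which holds for wind farms. The second is the exclusion of (6). Section IV shows that the statement is false if either is omitted.

*Corollary 1:* For the wind farm problem, suppose that Assumption 1 and (8) hold. Then the distance from $u^k$ to the set

$$
\{u^*\in\mathcal U:\ \langle\nabla P(u^*),u-u^*\rangle\le0\ \text{ for all }u\in\mathcal U\}
$$

tends to zero.

*Proof:* The box $\mathcal U$ is compact, so Assumption 3 and (7) hold. With $h=0$, (2) gives $\langle\nabla f(\tilde u^*),\tilde u-\tilde u^*\rangle\ge0$ for all $u\in\mathcal U$. By the chain rule, this is the stated inequality. ■

As in [1], Assumption 1 is a hypothesis on the power model. We do not verify it for any particular wake model.

### B. Comparison With Earlier Proofs

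(a) The direct proofs [1], [3] estimate an increase caused by (5) and a decrease caused by (4), and then show that the decrease dominates. Here (4) and (5) form one operation, a change of upper model. The three-term splitting and the bound of dual increments by primal increments are not needed. One two-sided inequality, (11), supplies both the descent and the lower bound.

(b) The proof of [9, Theorem 4.1] uses the refined inequality [9, Theorem 2.2], an auxiliary Lipschitz constant that is chosen afterwards, and several cases. For the unrelaxed iteration, Lemma 1 reaches the same threshold with none of these, and it applies directly to the ADMM variables. It does not replace the treatment of relaxation in [9].

(c) The one step with no counterpart in [3] is the linear recursion (16), which lets the same argument cover the endpoint $\rho=L$. Condition (8) is strictly weaker than the condition in [3]. For convex $f_i$ with $\gamma_i=\rho$, it requires $\rho\ge L$ instead of $\rho>\sqrt2L$.

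## IV. Counterexamples

This section shows that both qualifications in Remark 2 are needed. In each example $n=1$, $\tilde u=u$ and $h=0$.

### A. The Boundary Case

The tightness of the threshold $\rho/2$ is known from [9]. The following instance satisfies the hypotheses of [1] exactly. Take

$$
f(x)=-x^2/2,\qquad \mathcal U=[0,1],\qquad L=1,\qquad\rho=2,\qquad\gamma_1=1 .
$$

Assumptions 1–3 and (6) hold. With $\Pi$ denoting projection, the iteration is

$$
u^{k+1}=\Pi_{[0,1]}(x^k+\lambda^k/2),\qquad x^{k+1}=2u^{k+1}-\lambda^k,\qquad\lambda^{k+1}=x^{k+1}.
$$

From $x^0=\lambda^0=5/4$, induction gives $u^k=1$ and $x^k=\lambda^k=1+(-1)^k/4$ for all $k\ge1$. Thus $|x^k-u^k|=1/4$, whereas $x^*=u^*$ on $Z^*$. Hence (7) fails.

### B. An Unbounded Constraint Set

Take

$$
f(x)=e^{-x^2},\qquad\mathcal U=\mathbb R,\qquad L=2,\qquad\rho=6,\qquad\gamma_1=4 .
$$

Since $|f''|\le2$ and $f>0$, Assumptions 1–3 hold, with strict inequalities in Assumption 2. Also $Z^*=\{(0,0,0)\}$.

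Step (3) gives $u^{k+1}=x^k+\lambda^k/6$. Step (4) then gives $f'(x^{k+1})+6(x^{k+1}-x^k)=0$, that is,

$$
x^k=x^{k+1}\Big(1-\tfrac13e^{-(x^{k+1})^2}\Big).
$$

The factor in parentheses lies in $(0,1)$. If $x^0=1$, then $x^k\ge1$ for every $k$, and (7) fails.

## V. Conclusion

For Lipschitz gradients, a convex regularizer and a compact convex constraint set, convergence of consensus ADMM to the stationary set follows from one comparison of successive upper models. The argument requires $\rho\ge L$ and a subproblem modulus above $\rho/2$. It covers all penalties admitted in [1] except the case (6), where the conclusion can fail. It assumes exact updates, and the communication delays and losses simulated in [1] are outside its scope.

## Appendix A: Proof of Theorem 1

We first reduce to condition (8), then introduce the models and prove one lemma, and finally deduce the theorem.

Integrating Assumption 1 along a segment gives

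$$
|f(z)-f(x)-\langle\nabla f(x),z-x\rangle|\le\tfrac L2\|z-x\|^2 . \tag{9}
$$

If $\rho>2L$, then (9) shows that (8) holds with $\gamma=\rho-L$. If $\rho\le2L$, Assumption 2 gives $\gamma:=\min_i\gamma_i\ge2L^2/\rho\ge\rho/2$, with equality throughout only in case (6). It therefore suffices to assume (8).

From now on, let $k\ge1$. The optimality condition of (4), together with (5), gives $\lambda^k=-\nabla f(x^k)$. Hence $\mathcal L_\rho(x^k,u,\lambda^k)=h(u)+Q_k(\tilde u)$, where

$$
Q_k(z)=f(x^k)+\langle\nabla f(x^k),z-x^k\rangle+\tfrac\rho2\|z-x^k\|^2 . \tag{10}
$$

This quadratic has gradient $\rho(z-y^k)$, where $y^k=x^k+\lambda^k/\rho$. With $\kappa=\rho-\gamma/2$, it satisfies

$$
0\le Q_k(z)-f(z)\le\kappa\|z-x^k\|^2\qquad\text{for all }z. \tag{11}
$$

The left inequality follows from (9) and $\rho\ge L$. The right one is the strong convexity in (8), written as $f(z)\ge f(x^k)+\langle\nabla f(x^k),z-x^k\rangle+\frac{\gamma-\rho}2\|z-x^k\|^2$.

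Finally, put $\delta^k=y^{k+1}-y^k$. Then (5) reads

$$
\tilde u^{k+1}=2x^{k+1}-x^k-\delta^k . \tag{12}
$$

*Lemma 1:* Under Assumption 1 and (8), for every $k\ge1$,

$$
Q_k(\tilde u^{k+1})-Q_{k+1}(\tilde u^{k+1})\ge\frac{2\gamma-\rho}{3}\,\|\delta^k\|^2 . \tag{13}
$$

*Proof:* The function $A=Q_k-Q_{k+1}$ is affine with gradient $\rho\delta^k$. Let

$$
a=x^{k+1}-\tfrac23\delta^k,\qquad b=x^k+\tfrac23\delta^k .
$$

Applying (11) to both terms of $A=(Q_k-f)-(Q_{k+1}-f)$ gives

$$
A(a)\ge-\tfrac49\kappa\|\delta^k\|^2,\qquad A(b)\le\tfrac49\kappa\|\delta^k\|^2 .
$$

By (12), $\tilde u^{k+1}=2a-b+\delta^k$. Since $A$ is affine,

$$
A(\tilde u^{k+1})=2A(a)-A(b)+\rho\|\delta^k\|^2\ge\big(\rho-\tfrac43\kappa\big)\|\delta^k\|^2=\frac{2\gamma-\rho}3\|\delta^k\|^2 .\qquad ■
$$

*Proof of Theorem 1:* Step (3) minimizes the convex function $h(u)+Q_k(\tilde u)$ over $\mathcal U$. Its optimality condition is

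$$
h(u)-h(u^{k+1})+\rho\langle\tilde u^{k+1}-y^k,\tilde u-\tilde u^{k+1}\rangle\ge0\qquad\text{for all }u\in\mathcal U. \tag{14}
$$

Let $V_k=h(u^k)+Q_k(\tilde u^k)$. By (11) and Assumption 3, $V_k\ge f^*$. Take $u=u^k$ in (14), expand the quadratic $Q_k$ about $\tilde u^{k+1}$, and then apply (13):

$$
\begin{aligned}
V_k&\ge h(u^{k+1})+Q_k(\tilde u^{k+1})+\tfrac\rho2\|\tilde u^{k+1}-\tilde u^k\|^2\\
&\ge V_{k+1}+\tfrac{2\gamma-\rho}3\|\delta^k\|^2+\tfrac\rho2\|\tilde u^{k+1}-\tilde u^k\|^2 .
\end{aligned} \tag{15}
$$

Thus $V_k$ converges. Since $2\gamma>\rho$, both $\delta^k$ and $\tilde u^{k+1}-\tilde u^k$ tend to zero. In terms of the residual $r^k=x^k-\tilde u^k$, (12) becomes

$$
2r^{k+1}=r^k+\delta^k-(\tilde u^{k+1}-\tilde u^k). \tag{16}
$$

So $\|r^{k+1}\|\le\frac12\|r^k\|+o(1)$, and therefore $r^k\to0$.

Suppose that $(x^{k+1},u^{k+1},\lambda^{k+1})\to(x^*,u^*,\lambda^*)$ along a subsequence. Then $u^*\in\mathcal U$, $x^*=\tilde u^*$ and $\lambda^*=-\nabla f(x^*)$. Along the same subsequence,

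$$
\rho(\tilde u^{k+1}-y^k)=-\lambda^{k+1}+\rho(\delta^k-r^{k+1})\to-\lambda^* .
$$

Passing to the limit in (14) gives $h(u)-\langle\lambda^*,\tilde u\rangle\ge h(u^*)-\langle\lambda^*,\tilde u^*\rangle$ for all $u\in\mathcal U$. This is the remaining condition in (2), so every limit point lies in $Z^*$.

If $\{u^k\}$ is bounded, then so are $x^k=\tilde u^k+r^k$ and $\lambda^k=-\nabla f(x^k)$. Every subsequence of the iterates then has a further subsequence converging to a point of $Z^*$, which proves (7). ■
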